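# Cross-Validating Optimal Augmented Bayes Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An Augmented Bayes Network (ABN) is a naive Bayes classifier with a forest of extra arcs on its $n$ attributes. Hamine and Helman find the ABN of best MDL score with a greedy algorithm. To cross-validate this learner, the forest must be learned again in every fold, and the standard method examines all pairs of attributes each time. We show that this work is unnecessary for small folds and, under the Strong Exponential Time Hypothesis (SETH), unavoidable for larger ones. Our algorithm performs exact leave-one-out cross-validation on $N\ge n$ instances in time $\tilde O(Nn^{1.686})$. Once the fold size grows faster than $\log n$, merely counting the errors takes $n^{2-o(1)}$ time per fold under SETH. Leave-one-out is therefore polynomially *cheaper* in the worst case than cross-validation with folds of, say, $\log^2 n$ instances. We also prove that computing the leave-one-out forests is equivalent to a known matrix product.

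## 1. Introduction

The accuracy of a learning method is commonly estimated by cross-validation. The data are divided into folds, and each fold is classified by a model trained on the others. Leave-one-out, in which every fold is one instance, requires the most models and is usually regarded as the most expensive form.

For naive Bayes, cross-validation is cheap, since a fold can be subtracted from the stored counts. Augmenting arcs change this, because the structure then depends on the training set. Friedman, Geiger and Goldszmidt [9] learn a tree of augmenting arcs by the method of Chow and Liu [8]. Keogh and Pazzani [12] allow a forest, and search for it heuristically using misclassification error. Hamine and Helman [10] optimize the MDL score instead. Their learner weighs every pair of attributes, and deleting one instance can change all the weights.

It is natural to ask what it costs to measure the misclassification error of this learner exactly. Kohavi's incremental cross-validation [13] avoids recounting the data, but here it leaves $\Theta(n^2)$ weights to examine in each fold. Blockeel and Struyf [6] share work between the folds of a decision tree learner. Arlot and Celisse [4] survey closed formulas for other estimators. We know of no earlier exact method that takes subquadratic time per fold for ABNs, TANs or Chow–Liu trees, and of no lower bound for the task.

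In this paper, we give such a method and show that it must stop working when the fold size passes the order of $\log n$. Section 2 defines the problem and states the results. Section 3 collects the facts we use, and Section 4 explains the main ideas. Section 5 presents the algorithm, and Section 6 contains the proofs.

## 2. Cross-Validation of Augmented Bayes Networks

In an ABN, each attribute $X_i$ has as parents the class $C$ and at most one other attribute. Let $X_i$ have $r_i$ states and let $C$ have $\|C\|$ states. These numbers are bounded by a constant throughout.

The input consists of $N$ instances, divided into $K\ge2$ given folds of size $p=N/K$. For each fold:

- An MDL-optimal ABN is learned from the instances outside the fold.
- Its probability tables are estimated from those instances, with a fixed rational pseudocount $\alpha>0$ in every cell.
- Each instance of the fold is assigned its most probable class, with ties going to the smallest label.

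The output is the $K$ forests and the total number of errors. Our lower bounds hold however ties between optimal forests are broken.

We write $\tilde O$ to hide powers of $\log(nN)$. Let $\omega>2$ be any exponent for which square matrices of order $m$ can be multiplied in $O(m^\omega)$ operations. One may take $\omega=2.372$ [2].

**Theorem 1.** *The forests and the number of errors can be computed exactly and deterministically in time*
$$2^{O(p)}\,\tilde O\big((K+n)\,n^{(1+\omega)/2}\big).$$
*In particular, leave-one-out on $N\ge n$ instances takes time $\tilde O(Nn^{1.686})$.*

**Theorem 2.** *Fix $\kappa>0$ and $0<\varepsilon<1$. Let $K=\lceil n^\kappa\rceil$, and let $p=p(n)$ be an efficiently computable multiple of $8$ with $p/\log n\to\infty$ and $p\le n^{1-\varepsilon}$. Unless SETH fails, the number of errors cannot be computed in time $O(Kn^{2-\varepsilon})$, even when the attributes and the class are binary.*

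Theorem 2 is tight for $p\le n^{0.31}$. In that range, rectangular matrix multiplication gives all the pair counts of a fold in time $n^{2+o(1)}$ [14], so the folds can be handled separately. In the same range, with $\kappa\geq1$, the lower bound $Nn^{2-o(1)}/p$ exceeds the cost of leave-one-out by a polynomial factor.

The last result concerns the exponent in Theorem 1. The *selection product* of order $m$ takes an $m\times m$ matrix $A$ and sets of columns $S_1,\dots,S_m$. For every row $i$ and nonempty $S_t$, it returns a column $j\in S_t$ that maximizes $A_{ij}$.

**Theorem 3.** *For every $\gamma\ge\omega$, the following are equivalent.*

1. *The selection product can be computed in expected time $\tilde O(m^\gamma)$.*
2. *The leave-one-out forests for $n$ binary attributes, five classes and at most $n$ instances can be computed in expected time $\tilde O(n^\gamma)$.*

These are worst-case statements. Theorem 2 uses folds chosen by the reduction and says nothing about random folds. Theorem 3 concerns the forests, and we do not know whether the leave-one-out error alone is easier to compute.

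## 3. Background

**MDL weights.** Take a training set of $M$ instances and two attributes $X_i,X_j$. Let $M_{cab}$ count the instances with $C=c$, $X_i=a$ and $X_j=b$, and let a dot denote summation. With $f(x)=x\ln x$ and $f(0)=0$,
$$M\,I(X_i;X_j|C)=\sum_{c,a,b}f(M_{cab})-\sum_{c,a}f(M_{ca\cdot})-\sum_{c,b}f(M_{c\cdot b})+\sum_c f(M_{c\cdot\cdot}).\tag{1}$$
Define the weight of the pair as
$$w(i,j)=M\,I(X_i;X_j|C)-\tfrac12\|C\|(r_i-1)(r_j-1)\ln M.\tag{2}$$
In the notation of [10], this is $M(cost(e)-T_R)$.

The MDL score of an ABN is that of naive Bayes minus the total weight of its augmenting arcs. Optimal ABNs are therefore maximum-weight forests, with each tree directed away from a root. If the $r_i$ are equal, this is the forest found in [10]. Otherwise the edges must be ranked by (2) rather than by mutual information, as in Suzuki [17].

**Exact comparisons.** Twice the difference of two weights is a sum of a bounded number of terms $b\ln a$, where $a$ and $b$ are integers of size $O(N)$. By the theorem of Baker and Wüstholz [5], such a sum is either zero or at least $\exp(-(\log N)^{O(1)})$ in absolute value. Weights can thus be compared exactly in time $\tilde O(1)$.

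**The selection product.** Up to signs, this is the min-plus product, with witnesses, of an arbitrary matrix and a matrix with entries in $\{0,\infty\}$. It arises in shortest path algorithms [7], and the bucketing method of Matoušek [15] computes it as follows.

Sort each row and cut it into $B$ equal blocks. For each block position, one Boolean matrix product determines, for all $i$ and $t$, whether that block of row $i$ meets $S_t$. Then scan the best such block for each pair $(i,t)$. The time is $\tilde O(Bm^\omega+m^3/B)$, which is $\tilde O(m^{(3+\omega)/2})$ for $B=m^{(3-\omega)/2}$.

**Orthogonal vectors.** Given two lists of $L$ vectors in $\{0,1\}^d$, this problem asks whether some vector of the first list is orthogonal to some vector of the second. Williams [18] showed that SETH fails if, for some $\varepsilon'>0$ and every constant $c$, the problem with $d=c\log L$ can be solved in time $O(L^{2-\varepsilon'})$.

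## 4. Some Insights

Call the list of values that $X_i$ takes on a fold its *profile* in that fold. Call the list of class values the *label list*. The training table of a pair is its table on the full data minus its table on the fold. Hence the weight of the pair depends on the fold only through the two profiles and the label list.

Fix a label list, and form a graph $G$ with one vertex $(i,a)$ for each attribute $i$ and each possible profile $a$. Give the edge between $(i,a)$ and $(j,b)$ the weight that (2) assigns when a fold with these profiles is removed. Every fold with this label list selects one vertex for each attribute, and its optimal ABN is a maximum-weight forest of the subgraph induced by those vertices.

So the folds do not need separate weight matrices. They select subgraphs of one graph, and a selection product can search many subgraphs at once. The graph has $2^{O(p)}n$ vertices, which makes this useful for $p$ up to a small multiple of $\log n$. Longer profiles have room to encode an arbitrary instance of orthogonal vectors.

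Both lower bounds use symmetric data. Suppose that the attributes take values $\pm1$, and that a class consists of $Q$ vectors, called *seeds*, together with their negations. Every attribute is then balanced in that class. Define the *sum* $s$ of a pair of attributes as the sum of $x_ix_j$ over the seeds. The class contributes exactly
$$2Q\,J(s/Q)\tag{3}$$
to (1), where
$$J(\rho)=\tfrac{1+\rho}2\ln(1+\rho)+\tfrac{1-\rho}2\ln(1-\rho)=\sum_{\ell\ge1}\frac{\rho^{2\ell}}{2\ell(2\ell-1)}.$$
The function $J$ is even and strictly increasing on $[0,1]$, with $J(1)=\ln2$ and
$$\rho^2/2\le J(\rho)\le\rho^2/2+\rho^4/4.\tag{4}$$
Biased parities were used earlier by Srebro [16] to build samples with prescribed information weights.

## 5. The Algorithm

1. Compute the tables of all pairs of attributes on the full data by matrix multiplication.
2. Group the folds by label list. Perform steps 3–5 for each group.
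3. Build the graph $G$ of Section 4. Give weight zero to any edge that joins two profiles of one attribute, or whose profiles would make a count negative. Order the edges by weight, breaking ties by a fixed rule.
4. For each fold $t$, let $V_t$ be the set of its $n$ vertices, and let $F_t$ be the forest on $V_t$ with no edges.
5. Repeat the following $\lceil\log_2n\rceil$ times, for all folds of the group together.
   - (a) Give the trees of each $F_t$ distinct binary labels of length $\lceil\log_2n\rceil$. Let $V_t^{\ell,\beta}$ be the set of vertices whose tree has bit $\beta$ in position $\ell$.
   - (b) For each $\ell$ and $\beta$, use selection products to find the heaviest edge from every vertex into every set $V_t^{\ell,\beta}$.
   - (c) From these edges, find the heaviest edge leaving each tree of $F_t$ within $V_t$, and add all such edges to $F_t$.
6. Delete the edges of nonpositive weight from each $F_t$. Direct each tree away from a root and add the class arcs.
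7. Obtain the probability tables of each network by subtracting its fold from the counts, and classify the fold.

Step 5 is Borůvka's algorithm. Reducing its searches to searches between two colours is a familiar device for geometric spanning trees; compare [1]. If the deletion in step 6 is omitted and the weights are left unpenalized, the same algorithm cross-validates TAN.

## 6. Proof

### 6.1 Small folds

We prove a more general bound than Theorem 1. If the selection product takes time $\tilde O(m^\gamma)$ with $\gamma\ge\omega$, then the algorithm takes time
$$2^{O(p)}\,\tilde O\big((K+n)n^{\gamma-1}\big).\tag{5}$$
Taking $\gamma=(3+\omega)/2$ gives Theorem 1. Taking $p=1$ shows that statement 1 of Theorem 3 implies statement 2.

The exceptional edges of step 3 never lie inside a set $V_t$. Thus $G[V_t]$ carries exactly the training weights of fold $t$.

Let $v\in V_t$, and let $\beta_\ell$ be the bits of its tree's label. The vertices of $V_t$ outside that tree form the set $\bigcup_\ell V_t^{\ell,1-\beta_\ell}$. The heaviest edge from $v$ to another tree is therefore among $\lceil\log_2n\rceil$ answers from step 5(b), so step 5(c) can be carried out.

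By the cut property, every added edge belongs to the maximum spanning tree of $G[V_t]$ under the fixed edge order. Each round at least halves the number of trees until one remains. Step 5 therefore finds that spanning tree. Kruskal's algorithm considers positive edges first, so the positive edges of this tree form a maximum-weight forest. Hence step 6 returns an optimal ABN.

It remains to bound the time. For each class, step 1 multiplies the indicator matrix of the attribute values by its transpose. This costs $\tilde O((N+n)n^{\omega-1})$.

There are at most $\|C\|^p$ groups, and each graph has $m=2^{O(p)}n$ vertices. Building and sorting one graph costs $\tilde O(pm^2)$. A group of $K'$ folds needs $O(\lceil K'/m\rceil\log^2n)$ selection products of order $m$. The rest of steps 5 and 6 costs $\tilde O(n)$ per fold.

In step 7, each class probability is proportional to a product of $n+1$ rationals with $O(\log N)$ bits. These products can be computed and compared exactly in time $\tilde O(n)$ per instance. Adding the costs gives (5). ∎

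### 6.2 Larger folds

We prove Theorem 2 by reduction from orthogonal vectors with $d=c\log L$. Encoding orthogonality by Hamming distances follows Alman and Williams [3].

Put $g=\lfloor\sqrt{K/10}\rfloor$, and choose the least even $n$ with $gn/2\ge L$. Then $L^2=\Theta(Kn^2)$ and $d=O(\log n)$. Repeating vectors if necessary, divide each list into $g$ groups of $n/2$ vectors. We assume that $L$ is large.

The attributes are $U_1,\dots,U_{n/2}$ and $Y_1,\dots,Y_{n/2}$. A pair $(U_i,Y_j)$ is called *crossing*.

Each fold is specified by $q=p/4$ seeds $(u,y)$ of class 0. For each of them, the fold also contains the seed $(u,-y)$ of class 1. With negations, this makes $p$ instances. The number $q$ is even, and $q\ge8d$.

Every training set has $Q=(K-1)q$ seeds in each class. By (3), a pair whose class-0 training sum is $s$ has weight
$$4Q\,J(s/Q)-\ln(4Q).$$
Let $\sigma$ be the largest even $s\in[0,Q]$ for which this weight is nonpositive. It can be found by binary search. By (4), $\sigma=\Theta(\sqrt{Q\log Q})$, so $8d\le\sigma\le Q/4$.

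**The folds.** Call $(\mathbf1,\mathbf1)$ and $(\mathbf1,-\mathbf1)$ the *flat* seeds of sign $+1$ and $-1$. There are three kinds of folds.

- For each pair of groups $(a_i)$ and $(b_j)$, one from each list, make a *test fold*. Each of the $d$ coordinates gives four seeds. On these, $U_i$ takes the values $(1,a',1,a')$ and $Y_j$ takes the values $(1,1,b',b')$, where $a',b'\in\{\pm1\}$ are that coordinate of $2a_i-\mathbf1$ and $2b_j-\mathbf1$. They contribute $(1+a')(1+b')$ to the sum of $(U_i,Y_j)$. Fill the fold with $q-4d$ flat seeds whose signs add to $-4d$. The sum of $(U_i,Y_j)$ over the fold is then $4\langle a_i,b_j\rangle-4d$.
- For each test fold, make a *mirror fold* by negating $y$ in every seed.
- The remaining folds, at least $4K/5$ of them, consist of flat seeds. Choose their signs so that each fold has a nonnegative even sum and these sums add to $s_0=\sigma+2-4d$. This is possible because $s_0$ is even and $0\le s_0\le Q/4$.

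**The forests.** Test and mirror folds cancel, so every crossing pair has sum $s_0$ on the full data. When a test fold is held out, the training sum of $(U_i,Y_j)$ is
$$\sigma+2-4\langle a_i,b_j\rangle\ \ge\ 0.$$
When any other fold is held out, the training sum lies in $[0,\sigma-2]$. Thus a crossing edge has positive weight exactly when the held-out fold is a test fold and $\langle a_i,b_j\rangle=0$. All other crossing weights are negative.

A flat seed contributes $+1$ to every noncrossing pair, and at most $Kq/5$ seeds are not flat. Every noncrossing training sum is therefore at least
$$Q-2Kq/5\ \ge\ Q/2\ >\ \sigma+2.$$
So every optimal forest contains a spanning tree on the $U_i$ and a spanning tree on the $Y_j$. These are joined by one crossing edge if the fold has an orthogonal pair, and by none otherwise.

**The errors.** The estimated class probabilities are equal, and every attribute is balanced in each class. Whichever roots are chosen, the estimated probability of $x$ given class 0 is
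$$2^{-n}\prod_{ij\in F_t}\Big(1+\frac{s_{ij}\,x_ix_j}{Q+2\alpha}\Big),$$
where $s_{ij}$ is the training sum. All the factors are positive. The formula for class 1 differs only in the sign of $s_{ij}$ on a crossing edge.

Without a crossing edge, every instance is a tie, and the fold has exactly $p/2$ errors.

With a crossing edge $(U_i,Y_j)$, class 0 is predicted exactly when the two attributes agree. The four instances arising from $(u,y)$ are then all right if $u_iy_j=1$, and all wrong otherwise. The sum of this pair over the fold is $-4d$, so $(q+4d)/2$ seeds have $u_iy_j=-1$. The fold has $p/2+8d$ errors.

The total number of errors therefore exceeds $N/2$ if and only if an orthogonal pair exists. The data can be built in time $O(Kpn)=O(Kn^{2-\varepsilon})$. Counting the errors within the same bound would solve orthogonal vectors in time $O(L^{2-2\varepsilon/(\kappa+2)})$ for every $c$, refuting SETH. ∎

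### 6.3 Leave-one-out

We now show that statement 2 of Theorem 3 implies statement 1. Pad the selection product so that $m=2^k$, with $k$ large and even. Replace the entries of each row of $A$ by their ranks $1,\dots,m$.

The data will have attributes $U_1,\dots,U_m,Y_1,\dots,Y_m$. Four classes will store $A$, and a fifth will store the sets $S_t$. To store $A$ in few instances, we need the following lemma.

**Lemma.** *Let $D$ be an $m\times m$ integer matrix with entries in $[0,\sqrt m]$. In expected time $\tilde O(m^2)$, one can construct $Q_0=20km$ seeds on which every pair $(U_i,Y_j)$ has sum $\pm4D_{ij}$.*

*Proof.* Let $H=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, and define
$$H_\ell=I_{2^{\ell-1}}\otimes H\otimes I_{2^{k-\ell}},\qquad P_\ell=H_1\cdots H_\ell,\qquad P_0=I.$$
The matrices $H_\ell$ commute and satisfy $H_\ell^2=2I$. Each $P_\ell$ has entries in $\{0,\pm1\}$.

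Let $d^0$ be a row of $D$, written as a column, with independent random signs on its entries. For $\ell=1,\dots,k$, put
$$d^\ell=\lfloor H_\ell d^{\ell-1}/2\rfloor,\qquad e^\ell=d^{\ell-1}-H_\ell d^\ell,$$
rounding each coordinate. The integer vector $e^\ell$ is $H_\ell$ times a vector with entries in $\{0,\frac12\}$, so its entries lie in $\{0,\pm1\}$. Telescoping gives
$$d^0=\sum_{\ell=1}^kP_{\ell-1}e^\ell+P_kd^k.$$

Multiplication by $H_\ell/2$ does not increase the maximum norm, so $\|d^k-P_kd^0/m\|_\infty\le k/2$. Each coordinate of $P_kd^0/m$ is a sum of $m$ independent symmetric terms of size at most $m^{-1/2}$. By Hoeffding's inequality, all coordinates have size at most $k+2$ with probability at least $1-2me^{-(k+2)^2/2}\ge\frac12$. We may therefore redraw the signs until $\|d^k\|_\infty\le4k$. Each trial takes time $\tilde O(m)$.

Write $d^k$ as a sum of $4k$ vectors with entries in $\{0,\pm1\}$. Then $d^0=Pu$ with $u\in\{0,\pm1\}^{5km}$, where the matrix
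$$P=[P_0,\dots,P_{k-1},P_k,\dots,P_k]$$
has $4k$ copies of $P_k$ and is the same for all rows of $D$. Assign to $U_i$ the vector $u$ obtained from row $i$, and assign to $Y_j$ the $j$th row of $P$.

Finally, write every entry as the average of two signs. Replace an entry $(\xi_1+\xi_2)/2$ of $U_i$ by $(\xi_1,\xi_1,\xi_2,\xi_2)$. Replace an entry $(\eta_1+\eta_2)/2$ of $Y_j$ by $(\eta_1,\eta_2,\eta_1,\eta_2)$. This multiplies every crossing sum by four, and the $20km$ coordinates are the required seeds. ∎

**Storing the matrix.** By Lagrange's four-square theorem, we can write
$$A_{ij}=\sum_{c=1}^4(D^c_{ij})^2.$$
A table of such representations for $1,\dots,m$ takes $O(m^2)$ time by enumeration. Build class $c$ by applying the lemma to $D^c$.

Let $E_{ij}$ be the total contribution of these four classes to the weight of $(U_i,Y_j)$. By (3) and (4),
$$\frac{16A_{ij}}{Q_0}\ \le\ E_{ij}\ \le\ \frac{16A_{ij}}{Q_0}+\frac{128m^2}{Q_0^3}\ <\ \frac{16A_{ij}+1}{Q_0}.$$
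Thus $0\le E_{ij}<1$, and a larger $A_{ij}$ gives a strictly larger $E_{ij}$.

**Storing the sets.** Index the $U_i$ by the vectors $v_i\in\mathbb F_4^{k/2}$. For each of the $4m$ pairs $(\lambda,\mu)\in\mathbb F_4^{k/2}\times\mathbb F_4$, form the seed $(z,\mathbf1)$ in which $z_i=-1$ exactly when $\lambda\cdot v_i=\mu$. Over these seeds the $z_i$ are pairwise independent with mean $\frac12$. Repeat them equally often to obtain $200Q_0$ seeds of the fifth class.

For each $t$, let $y_t$ be the sign vector that is negative exactly on $S_t$. Add the two seeds $(\mathbf1,y_t)$ and $(\mathbf1,-y_t)$ to the fifth class, which then has $Q_1=200Q_0+2m$ seeds.

In this class, the ratio $s/Q_1$ has the following values.

- For two $Y$ attributes, it is at least $0.99$.
- For all crossing pairs, it is the same number $\rho\in[0.49,0.5]$.
- For two $U$ attributes, it lies in $[0,0.26]$.

By (3) and (4), the contributions of the three kinds of pairs are separated by at least $0.17Q_1\ge34Q_0$. The other four classes contribute between $0$ and $8Q_0\ln2$ to any pair. The MDL penalty is $O(\log m)$, and by (1) so is the effect of deleting one instance.

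In every fold, therefore, all $Y$–$Y$ edges outweigh all crossing edges. The crossing edges are positive and outweigh all $U$–$U$ edges. Every optimal forest spans the $Y_j$ by a tree and attaches each $U_i$ by a heaviest crossing edge.

**Reading the answer.** In the fifth class, all crossing pairs have the same table. Its agreeing cells have count $a=Q_1(1+\rho)/2$, its disagreeing cells have count $b=Q_1(1-\rho)/2$, and all its margins equal $Q_1$.

Hold out the instance $(\mathbf1,y_t)$. It falls in a disagreeing cell of $(U_i,Y_j)$ exactly when $j\in S_t$. Put $\delta(x)=f(x)-f(x-1)$. By (1), up to a term independent of $i$ and $j$, the training weight of $(U_i,Y_j)$ is
$$\begin{cases}E_{ij}-\delta(b)&\text{if }j\in S_t,\\ E_{ij}-\delta(a)&\text{if }j\notin S_t.\end{cases}$$
Moreover,
$$\delta(a)-\delta(b)=\int_0^1\ln\frac{a-x}{b-x}\,dx\ \ge\ \ln\frac ab\ \ge\ \ln\frac{1.49}{0.51}\ >\ 1.$$
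Since $0\le E_{ij}<1$, every column in $S_t$ beats every column outside it. If $S_t$ is nonempty, the neighbour of $U_i$ in this fold is thus the $Y_j$ with $j\in S_t$ and $A_{ij}$ largest. The forests contain the whole selection product.

The data have $O(m\log m)$ instances and are built in expected time $\tilde O(m^2)$. Add binary attributes that are constant on the data until there are as many attributes as instances. Their edges have negative weight, so they do not affect the forests. Statement 2 now gives expected time $\tilde O(m^\gamma)$ for the selection product. ∎

### 6.4 Two consequences

The first consequence relates leave-one-out to shortest paths. Zwick's algorithm [19] finds all distances in an unweighted directed graph on $m$ vertices, with high probability, using $O(\log m)$ min-plus products. Each multiplies an $m\times\tilde O(m/\ell)$ matrix $F$ by an $\tilde O(m/\ell)\times m$ matrix $F'$, for some $\ell$, with finite entries in $\{0,\dots,\ell\}$.

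Such a product is a selection product of order $\tilde O(m)$. Index the columns by pairs $(j,b)$, put $A_{i,(j,b)}=-F_{ij}-b$, and let $S_t$ contain $(j,F'_{jt})$ for every finite $F'_{jt}$. Computing the leave-one-out forests is therefore at least as hard as this shortest path problem. For $N=n$, the exponent in Theorem 1 and the exponent of Zwick's algorithm both tend to $2.5$ as $\omega$ tends to $2$.

The second consequence is that the saving depends on seeing the folds together. The online matrix-vector conjecture [11] concerns a Boolean matrix of order $m$ and $m$ vectors arriving one at a time. It asserts that their Boolean products cannot be returned, each before the next vector arrives, in total time $O(m^{3-\varepsilon})$ for any $\varepsilon>0$, even with randomization.

Use the matrix as $A$ and the supports of the vectors as the sets $S_t$. First insert all instances of Section 6.3 that do not depend on the sets. When $S_t$ arrives, insert its four instances, with $(\mathbf1,y_t)$ last. The estimates above remain valid with fewer than $m$ sets. Just before that last insertion, the optimal forest therefore selects a largest entry of each row within $S_t$, which determines the Boolean product.

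Only $O(m\log m)$ insertions are made. Under the conjecture, no algorithm maintains an MDL-optimal ABN in amortized time $O(n^{2-\varepsilon})$ per inserted instance.

## References

[1] P. K. Agarwal, H. Edelsbrunner, O. Schwarzkopf, and E. Welzl. Euclidean minimum spanning trees and bichromatic closest pairs. *Discrete Comput. Geom.*, 6, 1991.

[2] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In *SODA*, 2025.

[3] J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. In *FOCS*, 2015.

[4] S. Arlot and A. Celisse. A survey of cross-validation procedures for model selection. *Statistics Surveys*, 4, 2010.

[5] A. Baker and G. Wüstholz. Logarithmic forms and group varieties. *J. reine angew. Math.*, 442, 1993.

[6] H. Blockeel and J. Struyf. Efficient algorithms for decision tree cross-validation. *J. Mach. Learn. Res.*, 3, 2002.

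[7] T. M. Chan. More algorithms for all-pairs shortest paths in weighted graphs. *SIAM J. Comput.*, 39, 2010.

[8] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory*, 14, 1968.

[9] N. Friedman, D. Geiger, and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29, 1997.

[10] V. Hamine and P. Helman. Learning optimal augmented Bayes networks. arXiv:cs/0509055, 2005.

[11] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *STOC*, 2015.

[12] E. Keogh and M. Pazzani. Learning augmented Bayesian classifiers: A comparison of distribution-based and classification-based approaches. In *AISTATS*, 1999.

[13] R. Kohavi. The power of decision tables. In *ECML*, 1995.

[14] F. Le Gall and F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. In *SODA*, 2018.

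[15] J. Matoušek. Computing dominances in $E^n$. *Inform. Process. Lett.*, 38, 1991.

[16] N. Srebro. Maximum likelihood bounded tree-width Markov networks. In *UAI*, 2001.

[17] J. Suzuki. A construction of Bayesian networks from databases based on an MDL principle. In *UAI*, 1993.

[18] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 348, 2005.

[19] U. Zwick. All pairs shortest paths using bridging sets and rectangular matrix multiplication. *J. ACM*, 49, 2002.
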